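# On the irreducibility of compound tangent sets in second order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penot's second order conditions have no gap in finite dimensions, but the compound tangent set they use depends on the derivatives of the data as well as on the convex constraint set. We show that no Borel local invariant of the constraint set can replace it. Consider any Borel rule attaching a point of a separable metric space to the germ of a convex set. In each dimension at least four we construct two convex sets with $C^1$ boundary which the rule does not distinguish, and whose compound tangent sets agree for all pairs of a range and a direction but one. For one and the same qualified problem, the reference point is a strict local solution with the first set and is not a local solution with the second. The curvature of the boundaries may blow up as slowly as one wishes; when it is bounded the dependence on the range disappears. We also describe all compound second derivatives of $C^1$ convex functions on $\mathbb R^m$. Finally, separate Borel local invariants of two planar convex sets do not decide optimality on their intersection, even with bounded curvature.

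*Keywords:* Baire category; Compound derivatives; Compound tangent sets; Mathematical programming; Second order conditions; Zero–one law

---

A second order condition for the problem

$$(\mathscr M)\qquad \text{minimize } j(x)\quad\text{subject to } x\in B\cap k^{-1}(C),$$

with $B,C$ closed and convex, has to account for the curvature of these sets. One would like to compute this curvature once, from the sets alone, and use it for all data $j,k$. The necessary conditions of Kawasaki [9] and Cominetti [5] are of this kind, but their strict forms are not sufficient in general.

Building on work of Ioffe [7] (see also [8]), Penot [12] closed the gap in finite dimensions. If $h(a)=0\in E$, his compound tangent set to $E$ in the direction $x$ is

$$E''_h(0,x):=\limsup_{(t,x')\to(0_+,x)}2t^{-2}\big(E-th'(a)x'\big).$$

It depends on the vector $h'(a)x$ and on the whole range of $h'(a)$. In the presence of $B$ one also requires $a+tx'\in B$. Thus each problem comes with its own tangent set.

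Much later work returns to objects attached to $C$ alone. They give conditions without gap under second order regularity [3,4] or parabolic regularity [11,14]. For general sets, asymptotic second order cones [13], generalized support functions [6] and second subderivatives [2] have been used. Known examples, such as [12, Examples 1.1 and 2.3] and those of [4, Chapter 3], show the limits of particular objects. They leave open whether a better object could do the work of all the compound tangent sets at once.

Our main result, Theorem 3.3, shows that none can, provided it is local, Borel, and takes its values in a separable metric space. It does not help to supplement it with every compound tangent set except the one belonging to the problem at hand. The gap left is the largest possible: the curvature term is $+\infty$ for one set and $0$ for the other. We know of no earlier result excluding such a class of conditions.

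The theorem is sharp in two respects. A Borel family of ranges can be served by one such object if and only if it is countable. The examples exist under any bound on the curvature which tends to infinity at the reference point, and not under a constant bound. They oscillate on infinitely many scales, so we claim nothing for semialgebraic sets.

The first section reduces Penot's conditions for a $C^1$ epigraph to a scalar inequality. The second one contains the basic construction and determines which compound derivatives occur. The main theorem is proved in Section 3. Section 4 treats composite functions and the joint dependence on $B$ and $C$.

Convex sets which behave differently along a sequence of scales appear in [12, Example 1.1] and [16]. The use of a zero–one law to exclude Borel invariants is classical in descriptive set theory [10].

## 1. Compound tangent sets to smooth epigraphs

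Let $Y=\mathbb R^m$ be Euclidean, with unit sphere $\mathbb S$. Let $\Gamma$ be the set of convex $C^1$ functions $g:Y\to\mathbb R$ with $g(0)=0$ and $g'(0)=0$, endowed with locally uniform convergence. For a subspace $L$ of $Y$ and $v\in L$ we set

$$g''_L(v):=\liminf_{t\to0_+,\ u\to v,\ u\in L}2t^{-2}g(tu)\in[0,\infty].$$

This number is positively homogeneous of degree two in $v$ and does not increase when $L$ grows. For $v\in\mathbb S$ one may restrict $u$ to $L\cap\mathbb S$. We write $q(y):=2g(y)/|y|^2$.

Since $g'$ is continuous and vanishes at $0$,

$$g(y+w)-g(y)=o(t^2)\quad\text{when } y=O(t),\ w=O(t^2).\tag{1}$$

A linear map is open onto its finite dimensional range. Hence the compound derivative $g''_h(0,0,x,w)$ of [12, Definition 2.6] equals $g''_L(h'(a)x)$, where $L$ is the range of $h'(a)$.

In this section $X$ is finite dimensional, $B=X$, $C$ is the epigraph of $g\in\Gamma$, and $j$ and $k=(h,h_0):X\to Y\times\mathbb R$ are of class $C^2$, with $j(a)=0$ and $k(a)=0$.

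**1.1 Lemma.** *Let $k'(a)x=(v,s)$. The set $C''_k(0,x)$ is empty if $s<0$. It is $Y\times[g''_L(v),\infty)$ if $k'(a)X$ has the form $L\times\{0\}$. It is $Y\times\mathbb R$ in all other cases.*

**Proof.** The first assertion follows from $g\ge0$ and the second from (1). In the other cases $k'(a)X$ contains vectors $(u,s')$ with $s'>0$ arbitrarily close to $(v,s)$. For each of them and each $(w,z)$, the point $t(u,s')+\frac12t^2(w,z)$ lies in $C$ for small $t>0$. □

So the numbers $g''_L(v)$ carry exactly the information contained in the compound tangent sets to $C$ at $0$.

Suppose now that $h_0'(a)\ne0$, which is the qualification condition (R′) of [12], and that $j'(a)=\lambda h_0'(a)$ with $\lambda>0$. The only multiplier is $(0,-\lambda)$, the Lagrangian is $l=j-\lambda h_0$, and the critical cone is $K=\ker h_0'(a)$. Let $S_x$ be the compound tangent set to $C\times(-\infty,0]$ with respect to $(k,j)$ in the direction $x$. Penot's necessary condition is

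$$l''(a)xx\ge r-\lambda z\qquad\text{for all }x\in K,\ (w,z,r)\in S_x .$$

His sufficient condition is the strict inequality for $x\neq0$ [12, Theorems 3.5 and 3.7].

**1.2 Proposition.** *Let $L=h'(a)K$. For $x\in K$ one has*

$$S_x=\{(w,z,r):\lambda z-r\ge\lambda g''_L(h'(a)x)\}.$$

*Thus the two conditions read $l''(a)xx+\lambda g''_L(h'(a)x)\ge0$ and $>0$ respectively.*

**Proof.** The relation $(w,z,r)\in S_x$ means that for some $(t_n,x_n,w_n,z_n,r_n)\to(0_+,x,w,z,r)$

$$g\big(t_nh'(a)x_n+\tfrac12t_n^2w_n\big)\le t_nh_0'(a)x_n+\tfrac12t_n^2z_n,\qquad \lambda t_nh_0'(a)x_n+\tfrac12t_n^2r_n\le0 .$$

As $g\ge0$, this gives $h_0'(a)x_n=O(t_n)$, so that $x_n=x_n'+O(t_n)$ with $x_n'\in K$. By (1), $g''_L(h'(a)x)\le z-r/\lambda$.

Conversely, assume this inequality. Choose $t_n\to0_+$ and $x_n'\to x$ in $K$ realizing the lower limit, and $x_0$ with $h_0'(a)x_0=1$. Take $x_n=x_n'-(t_nr/2\lambda)x_0$, $w_n=w$ and $r_n=r$. By (1) the two relations hold for a suitable sequence $z_n\to z$. □

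The following instance will serve as a test. Here $X=L\times\mathbb R$, $k$ is the inclusion, $a=0$ and $\lambda=1$:

$$(\mathscr M_{L,c})\qquad\text{minimize } s-\tfrac12c|y|^2\quad\text{subject to }(y,s)\in L\times\mathbb R,\ \ g(y)\le s .$$

By compactness, $0$ is a strict local solution if $g''_L>c$ on $L\cap\mathbb S$. It is not a local solution if $g''_L(v)<c$ for some $v\in L\cap\mathbb S$.

**1.3 Lemma.** *If $g'$ is Lipschitzian near $0$, then $g''_L(v)=g''_{\mathbb Rv}(v)$ for every $L$ containing $v$.*

**Proof.** For $u$ near $v$ one has $|g(tu)-g(tv)|=O(t^2|u-v|)$. □

We shall work as close to this case as possible. Fix any function $\eta:(0,\infty)\to(0,\infty)$ with $\eta(r)\to\infty$ as $r\to0$. Let $\Gamma_\eta$ be the set of $g\in\Gamma$ which are $C^\infty$ on $Y\setminus\{0\}$ and satisfy

$$\|\nabla^2g(y)\|\le\eta(|y|)\quad\text{for all small }y\ne0 .$$

If $\eta(r)=\log(1/r)$ for small $r$, for instance, then $g'$ is Hölderian near $0$ with every exponent less than one.

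## 2. Convex functions with prescribed compound derivatives

We lower the ratio $q$ on one spherical shell at a time, and only inside a narrow cone. Convexity is preserved by making the function large outside that cone.

**2.1 Lemma.** *Let $u\in\mathbb S$, $0<\delta<1$ and $0<c\le b\le b'$. There exist $R>2$ and convex $C^\infty$ functions $G^0,G^1$ on $Y$ such that:*

(i) *both equal $\frac12b'|y|^2$ for $|y|\le2/R$ and $\frac12b|y|^2$ for $|y|\ge R/2$;*

(ii) *$G^0(y)\ge\frac12b|y|^2$ and $G^1(y)\ge\frac12c|y|^2$ for all $y$;*

(iii) *$G^1(e)=c/2$ for $e\in\mathbb S$ with $|e-u|\le\delta$;*

(iv) *$G^1(te)=G^0(te)$ for $t>0$ and $e\in\mathbb S$ with $|e-u|\ge2\delta$.*

**Proof.** Take smooth functions $\theta_0:\mathbb R\to[b,b']$ and $\theta_1:\mathbb R\to[c,b']$, equal to $b'$ on $(-\infty,-1]$ and to $b$ on $[1,\infty)$, with $\theta_1(0)=c$. Set

$$\gamma^i(y)=\tfrac12|y|^2\theta_i(T^{-1}\log|y|).$$

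The eigenvalues of its Hessian are $\theta_i+\theta_i'/(2T)$ and $\theta_i+3\theta_i'/(2T)+\theta_i''/(2T^2)$. We fix $T$ so large that they are positive.

The function

$$\Psi(y)=M\big((1-\tfrac12\delta^2)|y|-\langle u,y\rangle\big)-1$$

is convex for $M>0$, and $\Psi(te)=\frac12Mt(|e-u|^2-\delta^2)-1$ for $e\in\mathbb S$. Fix $M$ so large that

$$\Psi(te)\ge\tfrac12b't^2+1\quad\text{when }|\log t|\le T,\ |e-u|\ge2\delta .\tag{2}$$

We use the usual regularized maximum. Let $\chi$ be smooth and convex with $\chi(s)=|s|$ for $|s|\ge\frac12$. The function $\frac12(s+s'+\chi(s-s'))$ is convex, is nondecreasing in each variable, majorizes $\max(s,s')$, and equals it when $|s-s'|\ge\frac12$. Hence

$$G^i:=\tfrac12\big(\gamma^i+\Psi+\chi(\gamma^i-\Psi)\big)$$

is convex and satisfies (ii). It coincides with $\gamma^i$ near $0$, for large $|y|$, and wherever $\Psi\le-1$. This gives smoothness, (i) and (iii). In (iv), both functions equal $\Psi$ if $|\log t|\le T$, by (2). For the other values of $t$ one has $\gamma^0=\gamma^1$. □

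**2.2 Proposition.** *Let $u_n\in\mathbb S$, $\delta_n\in(0,1)$ and $c_n>0$ be given for $n\in\mathbb N=\{1,2,\dots\}$. There exist numbers $r_1>t_1>r_2>t_2>\cdots$ tending to $0$ and functions $g^\sigma\in\Gamma_\eta$, indexed by the subsets $\sigma$ of $\mathbb N$, whose ratios $q^\sigma$ satisfy, for $r_{n+1}\le t\le r_n$ and $e\in\mathbb S$:*

(a) *$q^\sigma(te)\ge c_n$, with equality if $n\in\sigma$, $t=t_n$ and $|e-u_n|\le\delta_n$;*

(b) *$q^\sigma(te)=q^\emptyset(te)\ge n$ if $n\notin\sigma$ or $|e-u_n|\ge2\delta_n$;*

(c) *$q^\sigma(te)$ depends on $\sigma$ only through $\sigma\cap\{n\}$.*

*Moreover $\sigma\mapsto g^\sigma$ is continuous from $\{0,1\}^{\mathbb N}$ into $\Gamma$.*

**Proof.** Take a nondecreasing sequence $b_n\ge\max(n,c_n)$. Lemma 2.1, applied to $(u_n,\delta_n,c_n,b_n,b_{n+1})$, gives $R_n$, $G_n^0$ and $G^1_n$. By (i) the Hessians of these two functions are bounded by some $H_n$.

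Choose the $t_n$ successively so small that $r_n:=R_nt_n$ satisfies $r_{n+1}\le t_n/R_n$ and

$$H_n\le\min(\eta(r),r^{-1/2})\quad\text{for }0<r\le r_n .$$

For $r_{n+1}\le|y|\le r_n$ set $g^\sigma(y)=t_n^2G_n^i(y/t_n)$, with $i=1$ if $n\in\sigma$ and $i=0$ otherwise. Set $g^\sigma(y)=\frac12b_1|y|^2$ for $|y|\ge r_1$, and $g^\sigma(0)=0$.

Near the sphere $|y|=r_n$ both adjacent formulas give $\frac12b_n|y|^2$. So $g^\sigma$ is $C^\infty$ off the origin, with a positive semidefinite Hessian whose norm is at most $H_n\le\eta(|y|)$ on the $n$th shell. For $0<|y|\le r_1$ we also get

$$|\nabla g^\sigma(y)|\le|y|^{1/2},\qquad 0\le g^\sigma(y)\le|y|^{3/2}.$$

Thus $g^\sigma$ is $C^1$ and its derivative along every line is nondecreasing. Hence $g^\sigma\in\Gamma_\eta$. Properties (a)–(c) follow from the definition and from (ii)–(iv). If $\sigma$ and $\tau$ agree on $\{1,\dots,n\}$, then $|g^\sigma-g^\tau|\le r_{n+1}^{3/2}$ everywhere, which gives continuity. □

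When a list of data is finite we complete it by arbitrary terms and leave these out of $\sigma$.

The first consequence is that convexity and smoothness impose nothing on compound derivatives beyond their sign and the form of their definition.

**2.3 Theorem.** *For a function $\varphi$ of the pairs $(L,v)$ with $v\in L\cap\mathbb S$, the following are equivalent:*

(a) *$\varphi(L,v)=g''_L(v)$ for some $g\in\Gamma$ and all $(L,v)$;*

(b) *the same holds for some $g\in\Gamma_\eta$;*

(c) *there are continuous functions $f_i:\mathbb S\to[0,\infty)$ such that for all $(L,v)$*

$$\varphi(L,v)=\liminf_{i\to\infty,\ e\to v,\ e\in L\cap\mathbb S}f_i(e).$$

**Proof.** Clearly (b) implies (a). Given (a), take $f_i(e)=\min\{q(te):2^{-i-1}\le t\le2^{-i}\}$ to get (c).

Assume (c). For each $i$ choose $\delta\in(0,1)$ such that $f_i$ varies by at most $1/i$ between points at distance at most $2\delta$. Form the triples $(u,\delta,f_i(u)+1/i)$, with $u$ in a finite $\delta$-net of $\mathbb S$. List all these triples by increasing $i$, and let $i(n)$ be the level of the $n$th one. Let $g=g^{\mathbb N}$ be given by Proposition 2.2.

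On the $n$th shell, $q(te)\ge\min(n,f_{i(n)}(e))$. Hence $g''_L(v)\ge\varphi(L,v)$. For each $i$ and $e$ there is an $n$ of level $i$ with $q(t_ne)\le f_i(e)+2/i$. This gives the reverse inequality. □

From now on we fix $v\in\mathbb S$ and study the dependence on $L$. Let $V=v^\perp$, and let $\mathcal G_d$ be the compact manifold of $d$-dimensional subspaces containing $v$. To $p\in V$ and $\varepsilon\in(0,\frac12)$ we associate

$$u=\frac{v+\varepsilon p}{|v+\varepsilon p|},\qquad\delta=\frac{2\varepsilon}{|v+\varepsilon p|}.\tag{3}$$

Then $|u-v|\le\varepsilon|p|$, and $d(u,L)=\frac12\delta\,d(p,L)$ for every $L\ni v$. Since $d(u,L\cap\mathbb S)\le2d(u,L)$, we obtain

$$d(p,L)\le1\Rightarrow d(u,L\cap\mathbb S)\le\delta,\qquad d(p,L)\ge4\Rightarrow d(u,L\cap\mathbb S)\ge2\delta .\tag{4}$$

**2.4 Corollary.** *Let $p_n\in V$ and $c_n>0$. Define $u_n,\delta_n$ by (3) with $\varepsilon_n=1/(3n(1+|p_n|))$. The functions of Proposition 2.2 have the following properties, where $L\ni v$ and a lower limit over a finite set of indices is $+\infty$.*

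(a) $\displaystyle\liminf_{n\in\sigma,\ d(p_n,L)<4}c_n\ \le\ (g^\sigma)''_L(v)\ \le\liminf_{n\in\sigma,\ d(p_n,L)\le1}c_n$.

(b) *If $d(p_n,L)\ge4$ for all but finitely many $n$ in the symmetric difference of $\sigma$ and $\tau$, then $g^\sigma=g^\tau$ on $L$ near $0$.*

(c) *On a closed cone not containing $v$, all the $g^\sigma$ coincide near $0$, and $q^\sigma(y)\to\infty$ as $y\to0$.*

**Proof.** Combine Proposition 2.2 with (4) and with the relations $u_n\to v$, $\delta_n\to0$. □

**2.5 Corollary.** *Let $(L_i)$ be a countable family of subspaces containing $v$, and let $\varphi_i\in[0,\infty]$. There is $g\in\Gamma_\eta$ with $g''_{L_i}(v)=\varphi_i$ for all $i$ if and only if $L_i\subset L_j$ implies $\varphi_i\ge\varphi_j$.*

**Proof.** Necessity is clear. Consider the pairs $(i,\nu)$ with $\nu\in\mathbb N$, $i\le\nu$ and $\varphi_i<\infty$. A real vector space is not a finite union of proper subspaces. So there is $p\in L_i\cap V$ with $d(p,L_j)\ge4$ for all $j\le\nu$ such that $L_j\not\supset L_i$. Attach to it $c=\varphi_i+1/\nu$, and apply Corollary 2.4 to the resulting list.

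The pairs $(j,\nu)$ give $g''_{L_j}(v)\le\varphi_j$. All but finitely many pairs with $d(p,L_j)<4$ satisfy $L_i\subset L_j$, hence $c\ge\varphi_j$. This gives equality. □

All subspaces can be treated at once as follows.

**2.6 Theorem.** *Let $\varphi$ be defined on the subspaces $L\ni v$ of dimension at least two. It has the form $L\mapsto g''_L(v)$ with $g\in\Gamma$ if and only if there is a nondecreasing sequence of upper semicontinuous functions $f_i:\mathcal G_2\to[0,\infty]$ such that*

$$\varphi(L)=\sup_i\ \inf\{f_i(P):P\in\mathcal G_2,\ P\subset L\}.\tag{5}$$

*One may then take $g\in\Gamma_\eta$.*

**Proof.** For necessity take

$$f_i(P)=\inf\{q(te):0<t<1/i,\ e\in P\cap\mathbb S,\ |e-v|<1/i\}.$$

It is upper semicontinuous because $q$ is continuous off the origin.

Conversely, fix a countable dense subset of $V$. List all triples $(i,p,c)$ such that $p$ is in this subset, $|p|\ge8$, $c>0$ is rational, and

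$$f_i(P)\le c\quad\text{for each }P\in\mathcal G_2\text{ with }d(p,P)<4 .$$

Define $u,\delta$ by (3) with $\varepsilon=1/(i|p|)$, and let $g$ be given by Proposition 2.2 with all these triples in $\sigma$. We have $d(u,\mathbb Rv)=\frac12\delta|p|=(1+i^2)^{-1/2}$ and $2\delta\le\frac14\delta|p|$. Therefore

$$|e-u|<2\delta\ \Rightarrow\ \tfrac1{3i}\le|e-v|\le\tfrac2i .\tag{6}$$

Let $c>\varphi(L)$ be rational. For each $i$ there is $P\subset L$ with $f_i(P)<c$. By upper semicontinuity, $(i,p,c)$ is listed whenever $p$ is a point of the dense subset with $d(p,P)\le1$ and $|p|$ large. If $n$ is its index, (4) and (6) give $e\in P\cap\mathbb S$ with $|e-v|\le2/i$ and $q(t_ne)=c$. Since $n\to\infty$ with $i$, we get $g''_L(v)\le c$.

Now suppose $q(te)$ stays bounded along a sequence $(t,e)\to(0_+,v)$ with $e\in L\cap\mathbb S$. Let $(i,p,c)$ be the triple of the shell containing $te$. By Proposition 2.2(b), eventually $|e-u|<2\delta$. By (6), $e\neq v$ and $i\to\infty$. By (4), the plane $P$ spanned by $v$ and $e$ satisfies $d(p,P)<4$. Hence $q(te)\ge c\ge f_i(P)$, and $g''_L(v)\ge\varphi(L)$. □

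For maps of rank one the compound tangent set is the ordinary second order tangent set [12, Lemma 2.2]. In rank two it is already as arbitrary as its Borel class allows.

**2.7 Corollary.** *A function $\varphi:\mathcal G_2\to[0,\infty]$ has the form $L\mapsto g''_L(v)$ with $g\in\Gamma$, or with $g\in\Gamma_\eta$, if and only if all the sets $\{\varphi\le c\}$ are $G_\delta$ sets.*

**Proof.** On $\mathcal G_2$, (5) reads $\varphi=\sup f_i$. Then $\{\varphi\le c\}=\bigcap_i\{f_i<c+1/i\}$ is a $G_\delta$ set. Conversely, enumerate the positive rationals as $(c_j)$, and write $\{\varphi>c_j\}$ as an increasing union of closed sets $F_{j,i}$. Take $f_i=\max_{j\le i}c_j\mathbf 1_{F_{j,i}}$, where $\mathbf 1_F$ is $1$ on $F$ and $0$ elsewhere. □

**2.8 Example.** For $m=3$ a plane $L\ni v$ is given by its slope. There is $g\in\Gamma_\eta$ such that $0$ is a local solution of $(\mathscr M_{L,1})$ exactly when the slope is rational. For another $g$ it is a local solution exactly when the slope is not a Liouville number. Optimality then holds for almost every $L$ and fails for a residual set of $L$.

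Corollary 2.7 does not extend to rank three. The next result shows that a small closed ball of $\mathcal G_3$ is never a sublevel set when $m=4$. Its proof resembles the classical study of contingents [15, Chapter IX].

**2.9 Proposition.** *Let $m=4$ and $g\in\Gamma$. If $\Sigma=\{L\in\mathcal G_3:g''_L(v)\le c\}$ has positive invariant measure, there is $P\in\mathcal G_2$ such that every $L\in\mathcal G_3$ containing $P$ lies in the closure of $\Sigma$.*

**Proof.** View $\mathcal G_2$ as a projective plane whose lines are the members of $\mathcal G_3$. By (5), $\Sigma$ consists of the lines meeting each of the decreasing open sets $U_i=\{f_i<c+1/i\}$. Call *trace* of a line $\ell$ any point of $\bigcap_i\operatorname{cl}(\ell\cap U_i)$. By compactness, $\Sigma$ is the set of lines having a trace.

Let $D$ be the complement of the union of the open sets in which almost no line has a trace. By the Lindelöf property, almost every line has all its traces in $D$. So $D\neq\emptyset$. Let $\mathcal D$ be the compact set of lines meeting $D$. It suffices to show that, for each $i$, the members of $\mathcal D$ meeting $U_i$ are dense in $\mathcal D$. Baire's theorem then makes $\Sigma\cap\mathcal D$ dense in $\mathcal D$, and any $P\in D$ will do.

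Suppose that a line $\ell_0$ passes through $x_0\in D$ and that no member of $\mathcal D$ near $\ell_0$ meets $U_i$. Take affine coordinates $(\xi,\zeta)$ around $x_0$ in which $\ell_0$ is vertical. There are a closed square $Q$ centered at $x_0$ and $\kappa>0$ such that

$$\xi(x)\ne\xi(y),\quad|\zeta(x)-\zeta(y)|\le\kappa|\xi(x)-\xi(y)|\qquad(x\in D\cap Q,\ y\in U_i\cap Q).\tag{7}$$

Otherwise some line through such $x$ and $y$ would be close to $\ell_0$.

Let $J_\nu$ be the components of $\xi(Q)\setminus\xi(D\cap Q)$, and let $T_\nu$ be the part of $U_i\cap Q$ above $J_\nu$. By (7), these sets cover $U_i\cap Q$, the diameter of $T_\nu$ is at most $2(1+\kappa)|J_\nu|$, and $D\cap\operatorname{cl}T_\nu$ has at most two points.

The diameters are summable, so by the Borel–Cantelli lemma almost every line meets only finitely many $T_\nu$. Hence almost every line with a trace in the interior of $Q$ meets the countable set $\bigcup_\nu(D\cap\operatorname{cl}T_\nu)$. Such lines form a null set. This contradicts $x_0\in D$. □

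## 3. Mathematical programming and local invariants

We now specify the objects which might have replaced the compound tangent sets.

**3.1 Definition.** A *local invariant* is a Borel map $I$ from $\Gamma$ into a separable metric space such that $I(g)=I(\tilde g)$ whenever $g=\tilde g$ near $0$.

A countable family of local invariants is again a local invariant. The closed subsets of a Euclidean space form a compact metrizable space for Painlevé–Kuratowski convergence, and upper and lower limits of sequences are Borel operations there. So the definition covers:

- the lower and upper second order epi-derivatives of $g$ at $0$;
- the set of all sequential epi-limits of its second order difference quotients;
- the graphical derivative of $g'$ at $0$;
- the inner, outer and asymptotic second order tangent sets to the epigraph in the direction $(v,0)$.

Nothing restricts $I$ to order two. Neither requirement can be dropped from what follows. The map $g\mapsto g$ is Borel, and with the axiom of choice one can inject the set of germs into $\mathbb R$.

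The next lemma combines two standard facts; for the second see [1, Section 2.2].

**3.2 Lemma.** *Let $\Omega=\prod_{i\ge1}\Omega_i$ be a product of nonempty finite sets. Let $F$ be a Borel map from $\Omega$ into a separable metric space, unchanged when finitely many coordinates are modified. Then:*

(a) *$F$ is constant on a residual set;*

(b) *there are $\bar\omega\in\Omega$ and a partition of $\mathbb N$ into finite intervals $K_1,K_2,\dots$ such that $F(\omega)=F(\bar\omega)$ whenever $\omega$ agrees with $\bar\omega$ on infinitely many $K_\nu$.*

**Proof.** By the topological zero–one law [10, Theorem 8.47], a Borel subset of $\Omega$ which is stable under finite modifications is meager or residual. For each $n$, cover the target by countably many balls of radius $1/n$. The preimage of one of them is residual. Intersecting over $n$ gives (a).

This residual set contains the intersection of a decreasing sequence of dense open sets $O_\nu$. Suppose $K_1,\dots,K_{\nu-1}$ are chosen. There are finitely many words indexed by their union. Treating them in turn and lengthening a common continuation each time, we find a nonempty word which, placed after any of them, defines a cylinder contained in $O_\nu$. It defines $K_\nu$ and $\bar\omega$ on $K_\nu$. A sequence agreeing with $\bar\omega$ on infinitely many intervals lies in every $O_\nu$. □

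**3.3 Theorem.** *Let $2\le d\le m-1$, let $I$ be a local invariant, and let $\mu$ be a Borel probability measure without atoms on $\mathcal G_d$. There is $g\in\Gamma_\eta$ such that, for $\mu$-almost every $L$, one can find $\tilde g\in\Gamma_\eta$ with the following properties:*

(a) *$I(\tilde g)=I(g)$;*

(b) *$\tilde g=g$ near $0$ on each subspace not containing $L$, and on each closed cone not containing $v$;*

(c) *$\tilde g''_{L'}(v')=g''_{L'}(v')$ for every subspace $L'$ and $v'\in L'\cap\mathbb S$ with $(L',v')\ne(L,v)$;*

(d) *$g''_L=+\infty$ on $L\cap\mathbb S$, whereas $\tilde g''_L(v)=0$.*

*In particular, for every $c>0$, the origin is a strict local solution of $(\mathscr M_{L,c})$ for $g$ and is not a local solution for $\tilde g$.*

**Proof.** We apply Corollary 2.4 with $c_n=1/n$ to a list of points of two kinds.

*Points close to all larger subspaces.* For a given $L\in\mathcal G_d$, almost every $(m-d)$-dimensional subspace of $V$ meets $L$ only at $0$. By Fubini's theorem there is such a subspace $N$ with $N\cap L=\{0\}$ for $\mu$-almost every $L$. Let $Q_0$ be a lattice in $N$ which comes within distance $1$ of each point of $N$.

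If $\dim L'>d$, then $L'\cap N$ contains a line, so infinitely many points of $Q_0$ are within distance $1$ of $L'$. If $N\cap L=\{0\}$, only finitely many are within distance $4$ of $L$.

*Points close to few members of $\mathcal G_d$.* Choose a basis $e_1(L),\dots,e_{d-1}(L)$ of $L\cap V$ depending in a Borel way on $L$. One may apply the Gram–Schmidt process to the projections of a fixed basis. Set

$$z_L(s)=se_1(L)+s^2e_2(L)+\dots+s^{d-1}e_{d-1}(L).$$

If $L'\ni v$ does not contain $L$, the projection of $z_L$ on the orthogonal complement of $L'$ is a nonconstant polynomial. Hence

$$d(z_L(s),L')\to\infty\quad\text{as }s\to\infty .\tag{8}$$

Since $\mu$ has no atoms, dominated convergence gives $\mu\{L':d(z_L(s),L')\le5\}\to0$ for each $L$.

For $i\ge1$, let $P_i$ be the set of points $p$ in a fixed countable dense subset of $V$ such that

$$\mu\{L':d(p,L')\le4\}<2^{-i}.\tag{9}$$

Say that $p\in P_i$ *serves* $L$ at level $i$ if $|p-z_L(s)|<1$ for some integer $s\ge i$. By the preceding limit, every $L$ is served by some $p\in P_i$. The subspaces served by a given point form a Borel set. So some finite set $Q_i\subset P_i$ serves all $L$ outside a set of measure less than $2^{-i}$.

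*The function $g$.* List the disjoint union of $Q_0,Q_1,\dots$ as $(p_n)$, and let $J_i$ be the set of indices corresponding to $Q_i$. Let $(g^\sigma)$ be given by Corollary 2.4. For $\omega\in\Omega:=\prod_{i\ge1}(J_i\cup\{*\})$ set

$$\sigma(\omega)=J_0\cup\{\omega_i:\omega_i\ne*\},\qquad F(\omega)=I(g^{\sigma(\omega)}).$$

The map $\omega\mapsto g^{\sigma(\omega)}$ is continuous, and a finite modification of $\omega$ changes this function on finitely many shells only. So Lemma 3.2 applies to $F$ and gives $\bar\omega$ and $(K_\nu)$. Let $\omega^0$ equal $\bar\omega$ on the even-numbered intervals and $*$ on the others. Put $g=g^{\sigma(\omega^0)}$.

The set $\sigma(\omega^0)$ contains at most one index from each $J_i$, $i\ge1$. By the choice of $N$, by (9), by the choice of the $Q_i$ and by the Borel–Cantelli lemma, $\mu$-almost every $L$ satisfies:

1. $d(p_n,L)>4$ for all but finitely many $n\in\sigma(\omega^0)$;
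2. for all large $i$, some point of $Q_i$ serves $L$ at level $i$.

*The function $\tilde g$.* Fix such an $L$. For each large $i$ in an odd-numbered interval, replace $\omega^0_i=*$ by the index $n_i\in J_i$ of a point serving $L$ at level $i$. Call the result $\omega^1$ and put $\tilde g=g^{\sigma(\omega^1)}$.

Both $\omega^0$ and $\omega^1$ agree with $\bar\omega$ on the even-numbered intervals. This proves (a).

The sets $\sigma(\omega^0)$ and $\sigma(\omega^1)$ differ by the indices $n_i$. By (8), $d(p_{n_i},L')\to\infty$ for every $L'\ni v$ not containing $L$. Thus (b) follows from Corollary 2.4(b) and (c), a subspace not containing $v$ being a closed cone.

We turn to (c). If $v'\ne v$, both sides are $+\infty$ by Corollary 2.4(c). If $v'=v$ and $L'\not\supset L$, they are equal by (b). If $v'=v$ and $L'$ strictly contains $L$, both vanish by Corollary 2.4(a), because both index sets contain $J_0$.

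Finally, property 1 and Corollary 2.4(a) give $g''_L(v)=\infty$; the other unit vectors were treated above. Since $d(p_{n_i},L)<1$ for infinitely many indices, $\tilde g''_L(v)=0$. This proves (d), and the last assertion follows from Section 1. □

Let us spell out the consequence for such an $L$. Consider a test which may use $j$ and $k$ in any way, but which sees the constraint set only through $I$ and the compound derivatives at pairs other than $(L,v)$. It gives the same answer for $g$ and $\tilde g$. If it is a necessary condition, it accepts the nonoptimal origin for $\tilde g$, however large $c$ is. If it is a sufficient condition, it rejects the origin for $g$ for every $c>0$, although the objective on the feasible set grows faster than any multiple of $|y|^2$. Penot's conditions decide both cases, by Proposition 1.2.

**3.4 Corollary.** *Let $\mathcal L$ be a Borel set of subspaces containing $v$. There is a local invariant $I$ such that $I(g)$ determines $g''_L(v)$ for all $L\in\mathcal L$ and all $g\in\Gamma_\eta$ if and only if $\mathcal L$ is countable.*

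**Proof.** The map $g\mapsto g''_L(v)$ is an increasing limit of upper semicontinuous functions, hence Borel. So for countable $\mathcal L$ one takes $I(g)=(g''_L(v))_{L\in\mathcal L}$.

If $\mathcal L$ is uncountable, so is $\mathcal L\cap\mathcal G_d$ for some $d$, and necessarily $2\le d\le m-1$. An uncountable Borel set contains a Cantor set [10, Theorem 13.6], and therefore carries a probability measure without atoms. Theorem 3.3 applies. □

**Remark.** Theorem 3.3 requires $m\ge3$, that is, a constraint set in dimension at least four. For $m\le2$ at most two subspaces contain $v$. By Lemma 1.3, the theorem fails if $\eta$ is replaced by a constant.

## 4. Application to composite minimization and to several constraints

If $A$ is linear with range $L$, the lower second order epi-derivative of $g\circ A$ at $0$ in the direction $x$ is $g''_L(Ax)$. Theorem 3.3 therefore excludes, for $m\ge3$, any exact chain rule expressing this derivative through $A$, $x$ and a local invariant of $g\in\Gamma_\eta$. The same holds for optimality conditions in composite minimization. Indeed $(\mathscr M_{L,c})$ amounts to minimizing the composite of the map $y\mapsto(y,-\frac12c|y|^2)$ on $L$ with the finite convex function $(y,s)\mapsto g(y)+s$.

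Penot's set also depends on $B$ and $C$ jointly. This cannot be avoided either, and here bounded curvature does not help. We take $Y=\mathbb R$ and extend Definition 3.1 to tuples of functions in the obvious way.

**4.1 Theorem.** *Let $N\ge2$, $0<\alpha<\beta$, and let $I$ be a local invariant on $\Gamma^{N-1}$. There are two $N$-tuples $(g_i)$ and $(\tilde g_i)$ in $\Gamma$, which differ only in their last entry and whose second derivatives lie in $[\alpha/2,2\beta]$ off the origin, such that:*

(a) *$I$ takes the same value on all the tuples obtained from either of them by deleting one entry;*

(b) *$\liminf_{t\to0}2t^{-2}\max_ig_i(t)=\alpha$, whereas $\max_i\tilde g_i(t)=\frac12\beta t^2$ for all $t$.*

**Proof.** Let $\psi:\mathbb R\to[0,1]$ be smooth, with support in $(-1,1)$ and $\psi(0)=1$. For $\omega\in\Omega=\{0,1\}^{\mathbb N}$ set

$$g^\omega(t)=\tfrac12t^2\Big(\beta-(\beta-\alpha)\sum_{n\ge1}\omega_n\psi(T^{-1}\log|t|+2n)\Big),\qquad g^\omega(0)=0 .$$

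The computation in Lemma 2.1 gives the bounds on the second derivative for large $T$, uniformly in $\omega$. The map $\omega\mapsto g^\omega$ is continuous, and finite modifications of $\omega$ preserve the germ at $0$. By Lemma 3.2(a), $I(g^{\omega^1},\dots,g^{\omega^{N-1}})$ is constant on a residual set $\mathcal R\subset\Omega^{N-1}$.

Given $(\omega^1,\dots,\omega^{N-1})$, define modulo $2$

$$\omega^N_n=\omega^1_n+\dots+\omega_n^{N-1}+N,\qquad\tilde\omega^N_n=\omega^N_n+1 .$$

Appending $\omega^N$ or $\tilde\omega^N$ and then deleting a given entry is a homeomorphism of $\Omega^{N-1}$. So for a residual set of tuples all these $2N$ images lie in $\mathcal R$. The tuples with $\omega^1_n=\dots=\omega^{N-1}_n=1$ for infinitely many $n$ also form a residual set. Choose a tuple in both sets, and take the functions corresponding to its two extensions. Then (a) holds.

For infinitely many $n$, all $N$ entries of the first extension equal $1$. For the second extension this never happens. The terms of the series have disjoint supports, so (b) follows. □

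Take $N=2$, $X=\mathbb R^2$, $k$ the identity, $B$ the epigraph of $g_1$, and $j(t,s)=s-\frac12ct^2$ with $\alpha<c<\beta$. Let $C$ be the epigraph of $g_2$ or of $\tilde g_2$. Condition (R′) holds in both cases, since $B$ and $C$ have a common interior point. The origin is a strict local solution with $\tilde g_2$ and is not a local solution with $g_2$, although $I(g_2)=I(\tilde g_2)$.

By Lemma 1.1, the compound tangent sets to these planar epigraphs, taken without abstract constraint, amount to the two numbers $g''_{\mathbb R}(\pm1)$, which we may include in $I$. So even all of them together cannot replace the restriction $a+tx'\in B$ in Penot's definition.

## References

[1] T. Bartoszyński and H. Judah, *Set Theory: On the Structure of the Real Line* (A K Peters, Wellesley, 1995).

[2] M. Benko, H. Gfrerer, J.J. Ye, J. Zhang and J. Zhou, "Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems," *SIAM Journal on Optimization* 33 (2023) 2625–2653.

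[3] J.F. Bonnans, R. Cominetti and A. Shapiro, "Second order optimality conditions based on parabolic second order tangent sets," *SIAM Journal on Optimization* 9 (1999) 466–492.

[4] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).

[5] R. Cominetti, "Metric regularity, tangent sets and second order optimality conditions," *Applied Mathematics and Optimization* 21 (1990) 265–287.

[6] H. Gfrerer, J.J. Ye and J. Zhou, "Second-order optimality conditions for nonconvex set-constrained optimization problems," *Mathematics of Operations Research* 47 (2022) 2344–2365.

[7] A.D. Ioffe, "On some recent developments in the theory of second order optimality conditions," in: S. Dolecki, ed., *Optimization*, Lecture Notes in Mathematics 1405 (Springer, Berlin, 1989) 55–68.

[8] A.D. Ioffe, "Variational analysis of a composite function: a formula for the lower second order epi-derivative," *Journal of Mathematical Analysis and Applications* 160 (1991) 379–405.

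[9] H. Kawasaki, "An envelope-like effect of infinitely many inequality constraints on second order necessary conditions for minimization problems," *Mathematical Programming* 41 (1988) 73–96.

[10] A.S. Kechris, *Classical Descriptive Set Theory* (Springer, New York, 1995).

[11] A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, "Parabolic regularity in geometric variational analysis," *Transactions of the American Mathematical Society* 374 (2021) 1711–1763.

[12] J.-P. Penot, "Optimality conditions in mathematical programming and composite optimization," *Mathematical Programming* 67 (1994) 225–245.

[13] J.-P. Penot, "Second-order conditions for optimization problems with constraints," *SIAM Journal on Control and Optimization* 37 (1998) 303–318.

[14] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).

[15] S. Saks, *Theory of the Integral*, 2nd ed. (Monografie Matematyczne, Warsaw, 1937).

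[16] A. Shapiro, "Directionally nondifferentiable metric projection," *Journal of Optimization Theory and Applications* 81 (1994) 203–204.
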